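# Shuffling Without Speedup: A Library of Adapters Learns a Weak Feature No Faster than One Participant

Claude

*Autonomous unpublished manuscript*

## Abstract

Library-based adaptation (LEAN) fine-tunes a model in a federation by circulating rank-one basis pairs among participants, with no averaging of pairs. We ask whether a library learns faster when more participants work on it. For a weak feature shared by heterogeneous sites, it does not. We plant a rank-one adapter of small strength $\theta$ in a $d\times d$ layer and give each participant an independent Gaussian perturbation of it. LEAN needs $(1-o(1))\,\theta^{-2}\log d$ rounds before its published model improves appreciably on the frozen one. This holds for every number of participants per round up to $\exp(d^{o(1)})$, every shuffling rule and every number of local steps within a bounded local training time. The constant is sharp, and a single participant per round attains it. Averaging a rank-one adapter over $N=o(\theta^{-2})$ participants is $N$ times faster. When basis norms are bounded at the scale of the target, a lower bound of the same order holds at every rank, with proximal terms and arbitrary asynchrony.

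## 1 Introduction

Cross-device federated learning has three features that matter here:

- **Weak sites.** One participant has too little data to find what the population has in common.
- **Transient sites.** A participant may contribute once and never return.
- **Many sites.** A large number of participants can work at the same time.

The third feature is meant to compensate for the other two. For methods based on averaging it does: while noise is the bottleneck, $N$ participants divide the number of rounds by $N$.

Hu, Ding, Tang and Jermaine [1] proposed LEAN as an alternative to averaging. Participants borrow a few rank-one pairs from a library, train them as a LoRA adapter, and return them. The question of this paper is *how much faster does a library learn with $N$ participants than with one?*

There are two reasons to expect a gain. The published model is the mean of all $N$ local models, so independent noise is averaged in it. Also, pairs trained together influence one another, so after a few shuffles each pair depends on data from the whole federation.

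We show that neither effect shortens the search for a weak feature. Our contributions are:

- A lower bound for LEAN whose leading term does not depend on $N$ (Theorem 5.1). It allows each site to reuse its data for many steps, and it does not assume that basis norms stay bounded.
- A lower bound for asynchronous LEAN with a proximal term, at any rank, under the bounded-norm assumption of [1] (Theorem 5.3).
- An upper bound showing that one participant matches the first lower bound, including its constant, and that averaging beats it by a factor $N$ (Theorem 5.4).

## 2 Related Work

The analysis in [1] shows convergence of synchronous LEAN to a neighborhood of a stationary point. It gives no lower bound and does not address speedup. Analyses of independent subnetwork training [2] and of dropout at large width [3] study the bias and the limiting dynamics of training random submodels. Linear speedup is classical for methods that average [4, 5].

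The competition between signal drift and noise-driven norm growth is taken from the theory of online SGD, in particular Ben Arous, Gheissari and Jagannath [6]. Arnaboldi et al. [7] quantify the effect of batch size, and Dey [8] locates the transition of online PCA on the scale $d\log d$. Theorem 5.4 is a result of this familiar kind. We prove it to obtain the constant for our algorithm.

The closest earlier result is [9]. It uses limiting ODEs to show that width improves the escape time in phase retrieval by at most a constant factor. There, all neurons see the same sample and take one step on it. In a library, the data per round grow with $N$, each site reuses its data, and the groups change. We control these dynamics for the whole escape time, for libraries that may be far larger than $d$.

Our proofs also use the conservation of $B^\top B-A^\top A$ under gradient flow [10].

## 3 Background: LEAN

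A library consists of $L$ pairs $(b_k,a_k)\in\mathbb R^d\times\mathbb R^d$. A participant checks out a set $\mathcal B$ of $r$ pairs and trains
$$\Delta_{\mathcal B}=\frac1r\sum_{k\in\mathcal B}b_ka_k^\top .$$
The published adapter is $\Delta=\frac1L\sum_k b_ka_k^\top$. In the synchronous version, $L=Nr$ and each round partitions the library among $N$ participants.

*Gaussian initialization at scale $\mathcal C$* draws all $b_k,a_k$ independently from $\mathcal N(0,\frac{\mathcal C}{d}I)$. They may then be clipped to norm $\sqrt{\mathcal C}$, as in [1].

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants.

## 4 LEAN Revisited

### 4.1 A Feature That No Site Can See

Fix unit vectors $u,v\in\mathbb R^d$ and $\theta\in(0,1)$. Each participant appears once and holds
$$Y=\theta uv^\top+\Xi,$$
where $\Xi$ is fresh and has independent $\mathcal N(0,1/d)$ entries. Its loss is $\frac12\|\Delta_{\mathcal B}-Y\|_F^2$. Since $\theta<1$, the top singular vectors of a single $Y$ are asymptotically orthogonal to $u$ and $v$ [11].

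The population loss is minimized at $\theta uv^\top$. We measure
$$\operatorname{err}(\Delta)=\frac{\|\Delta-\theta uv^\top\|_F^2}{\theta^2}\ \ge\ 1-\frac{2\,u^\top\Delta v}{\theta}.$$
The frozen model has error $1$.

A local gradient step with learning rate $\eta=rh$ is
$$b_k\leftarrow b_k+h(Y-\Delta_{\mathcal B})a_k,\qquad a_k\leftarrow a_k+h(Y-\Delta_{\mathcal B})^\top b_k. \tag{1}$$
For $E$ steps, we call $\tau=Eh$ the *local time*.

### 4.2 The Published Average Comes Too Late

The following calculation is only motivation. For an isolated pair, one step multiplies its component along $(u,v)$ by about $1+h\theta$ and its norm by about $\sqrt{1+h^2}$. Its squared cosine with the feature therefore grows by a factor of at most $1+\theta^2$, starting from about $1/d$.

Averaging $N$ copies of the pair replaces $h^2$ by $h^2/N$, and the best factor becomes $1+N\theta^2$. Averaging *different* pairs at publication time does not change this recursion.

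In LEAN the pairs are not isolated, and their interaction could in principle do the work of averaging. The main step of our proof shows that they remain nearly orthogonal for the whole search, which makes the interaction negligible.

## 5 How Fast a Library Learns

### 5.1 The Synchronous Case

We allow two kinds of local training:

- **(GD)** Any fixed number $E\ge1$ of steps (1), with local time at most $c$.
- **(GF)** Gradient flow, with local time at most an arbitrary fixed $\bar\tau$. Constants may then depend on $\bar\tau$.

**Theorem 5.1.** *Run synchronous LEAN from Gaussian initialization at a scale $0<\mathcal C\le r$. Use (GD) or (GF) with deterministic local times $\tau_0\ge\tau_1\ge\dots>0$. Each partition may depend arbitrarily on earlier rounds. Let $T\ge1$ and $\ell=\log(dLT)$, and suppose*
$$C\,r^6\,T^{10}\,\ell^2\,(1-\theta^2)^{-T}\le d. \tag{2}$$
*Then with probability at least $1-1/d$, in every round $t\le T$ and for every pair $k$,*
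$$\cos^2(b_k,u)+\cos^2(a_k,v)\le \frac{CT^2\ell^2}{d}(1-\theta^2)^{-t},\qquad |u^\top\Delta_t v|\le T^{-8}.$$

**Corollary 5.2.** *Let $d\to\infty$ and $\theta\to0$, with $r$, $1/\theta$ and $\log N$ at most $d^{o(1)}$. Fix $\varepsilon\in(0,1)$. With probability $1-o(1)$,*
$$\operatorname{err}(\Delta_t)\ge1-o(1)\quad\text{for all }t\le(1-\varepsilon)\,\theta^{-2}\log d .$$
*If also $N\le d^{o(1)}$, then during these rounds the projection of $u$ on the span of all the $b_k$ has norm $o(1)$.*

In the second case, rescaling, reweighting or truncating the library at publication cannot help either.

### 5.2 Asynchrony, Proximal Terms and Large Rank

Now let participants check out at most $r$ pairs at arbitrary times, with $K$ checkouts in total. A checkout is chosen before that participant's data are drawn. The server may rescale or duplicate whole pairs.

Write $z_k=(b_k,a_k)$, and let $g_k^{(i)}$ be the direction multiplying $h$ in (1) at local step $i$. We allow every local rule of the form
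$$z_k^{(e)}=z_k^{(0)}+\sum_{i<e}c_{ei}\,g_k^{(i)},\qquad c_{ei}\ge0,\qquad \sum_i c_{ei}\le\tau:=\sum_i c_{Ei}\le c. \tag{3}$$
The rule may differ between participants. It includes heavy-ball momentum. It also includes a proximal term of weight $\lambda\le1/\eta$, for which $c_{ei}=h(1-\eta\lambda)^{e-1-i}$.

Time is measured by *depth*. Initial pairs have depth $0$. A returned pair has depth one more than the largest depth in its checkout. If every local run takes at least one unit of time, depth is at most the elapsed time.

**Theorem 5.3.** *Start from $L$ nonzero pairs in which each $b_k$ and each $a_k$ has a rotation-invariant law; $b_k=0$ is allowed. Suppose $\|b_k\|^2+\|a_k\|^2\le2\mathcal C\le 2$ whenever a pair is checked out or published. Let $\ell=\log(dLrK)$. With probability at least $1-1/d$, every adapter published from pairs of depth at most $t$ satisfies*
$$\operatorname{err}(\Delta)\ge1-\frac{C\ell^2}{\theta^2d}\exp\!\big(C(\theta+\mathcal C)^2t\big).$$

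Representing the target requires $\mathcal C\ge\theta$. If $\mathcal C=O(\theta)$, $\theta\ge d^{-1/2+\varepsilon}$ and $\ell\le d^{o(1)}$, learning takes depth $\Omega(\theta^{-2}\log d)$, even when $r\ge d$.

### 5.3 One Participant, and Averaging

In *factor averaging*, the server sends a single pair to $N$ participants. Each takes one step (1), and the server averages the returned vectors. For $N=1$ this is LEAN with $r=E=1$.

**Theorem 5.4.** *Suppose $\theta\sqrt N\to0$ and $\theta\sqrt N\ge d^{-1/30}$. Fix $\varepsilon\in(0,\frac12)$. There are an initialization scale and a nonincreasing step-size schedule with which factor averaging reaches error at most $4\varepsilon$ in*
$$(1+o(1))\,\frac{\log d}{N\theta^2}$$
*rounds, with probability $1-o(1)$.*

Thus, in the regime of Corollary 5.2, the best round count over all admissible $N$, $r$, $E$, schedules and shuffles is $(1+o(1))\,\theta^{-2}\log d$, and $N=1$ attains it. Averaging is $N$ times faster and sends no more per participant.

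## 6 Limitations

The task is a single layer with a quadratic loss and fresh participants. We do not treat a fixed set of returning sites, or coordinatewise optimizers such as Adam. The powers of $r$ and $T$ in (2) are not optimized, and the sharp constant is proved only for $r\le d^{o(1)}$. Very large steps or initial norms are excluded.

For polynomially large libraries, our bounds concern the individual pairs and the published mean. They do not rule out a server that pools the pairs by a further spectral computation.

## 7 Conclusion

On this task, a basis pair gains on a weak feature no faster than the sites it visits allow. Adding participants adds pairs, and each of them repeats the same search. Shuffling lets a federation dispense with synchronization, but here it gives up the entire parallel speedup of averaging.

## A Proof of the Synchronous Lower Bound

### A.1 Notation

Matrix norms are operator norms. Set
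$$\operatorname{dil}(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad w_\pm=\frac{(u,\pm v)}{\sqrt2}.$$
Every dilation is symmetric and anticommutes with $J$, and $Jw_\pm=w_\mp$. We also use:

- $X=\operatorname{dil}(\Xi)$, $P=\theta(w_+w_+^\top-w_-w_-^\top)$, and $H=\operatorname{dil}(Y)=X+P$.
- $\langle p\rangle$, the mean of $p(x)$ under the semicircle law on $[-2,2]$.
- $m_j=\langle x^j\rangle$. This counts Dyck paths of length $j$, so $0\le m_j\le2^j$ and $m_j=0$ for odd $j$.
- $\delta=C_0\ell/\sqrt d$, where $C_0$ is a large absolute constant.
- $\gamma=(1-\theta^2)^{-1/2}$.

The exponent $\sigma$ always ranges over $\{0,1\}$.

### A.2 Gaussian Estimates

**Lemma A.1.** *Let $\ell\ge\log d$ and $\delta\le1$. Let $y,y'$ be unit vectors independent of $X$. With probability at least $1-e^{-10\ell}$, we have $\|X\|\le3$ and*
$$|y^\top X^jy'-m_j\,y^\top y'|\le C4^j\delta\qquad\text{for all }j\ge0 .$$

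*Proof.* The norm bound fails with probability at most $e^{-d/2}$. It implies the second claim for $j\ge2\log d$, since then $(3/4)^j\le\delta$. So let $j<2\log d$.

For even $j$, the matrix $X^j$ is block diagonal. By polarization it suffices to take $y=y'$ in one block. The Gaussian bidiagonal model [12] gives an orthonormal basis starting at $y$ in which $X$ is tridiagonal with zero diagonal. Its $i$th off-diagonal entry has law $\chi_{d-\lfloor i/2\rfloor}/\sqrt d$.

Each of the first $2\log d$ such entries lies in $[1-\delta,1+\delta]$ except with probability $2e^{-cd\delta^2}$. Summing over Dyck paths bounds the error by $m_j((1+\delta)^j-1)\le4^j\delta$.

For odd $j$, the matrix $X^j$ sends a fixed vector in one block to a rotation-invariant vector in the other. The cosine of this vector with a fixed one exceeds $\delta$ in absolute value with probability at most $2e^{-d\delta^2/2}$. A union bound over $j$ completes the proof. ∎

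### A.3 One Round of Local Training

Fix a scale $\mu\in(0,2]$. Let $V$ be the $2d\times r$ matrix with columns $(b_k,a_k)/\sqrt{2r\mu}$, $k\in\mathcal B$. Step (1) becomes
$$V\leftarrow V+hF(V),\qquad F(V)=HV-\mu V(V^\top V)+\mu JV(V^\top JV).$$
Direct expansion gives $V^\top JF+F^\top JV=0$. Hence the flow conserves $V^\top JV$, and one step changes it by exactly
$$h^2F^\top JF. \tag{4}$$

We compare training with a scalar model. Start from the function $p=1$. In case (GD), iterate
$$p\leftarrow\big(1+hx-h\mu\langle p^2\rangle\big)\,p$$
$E$ times. In case (GF), solve $\dot p=(x-\mu\langle p^2\rangle)p$ for time $\tau$. Call the result $p$, and set
$$R(\mu,\tau)=\langle p^2\rangle,\qquad \Phi(\mu)=\mu R(\mu,\tau).$$

**Lemma A.2.** *Let $\|H\|\le4$. Write $V^\top V=I+S$ and $V^\top JV=D$. Suppose that $\|S\|,\|D\|\le\beta\le c$ and that, for some $\rho\le c$,*
$$\|V^\top J^\sigma H^jV-m_jV^\top J^\sigma V\|\le5^j\rho\qquad\text{for all }j,\sigma .$$
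*Then the trained matrix $V_*$ satisfies:*

1. *$V_*=p(H)V+\sum_{j,\sigma}H^jJ^\sigma V\widetilde M_{j\sigma}$, where $\sum5^j\|\widetilde M_{j\sigma}\|\le C(\beta+\rho)$. The Taylor coefficients of $p$ satisfy $\sum 5^j|p_j|\le C$.*
2. *$V_*^\top V_*=RI+\Phi'(\mu)S+O(\beta^2+\rho)$.*
3. *$V_*^\top JV_*=\chi D+O(\beta^2+\rho)$ for a scalar $\chi\in[0,1]$.*

*The constants do not depend on $r$ or $E$.*

*Proof.* **Reduction to coefficients.** Every iterate has the form $\sum H^jJ^\sigma VM_{j\sigma}$ with $r\times r$ coefficients. Put $\Gamma_{j\sigma}=V^\top J^\sigma H^jV$, and use the norms
$$|M|=\sum5^j\|M_{j\sigma}\|,\qquad |\Gamma|=\sup5^{-j}\|\Gamma_{j\sigma}\|.$$
On coefficients, multiplication by $H$ has norm $5$ and multiplication by $J$ is an isometry. Both Gram matrices of an iterate are quadratic in $M$, linear in $\Gamma$, and bounded by $|M|^2|\Gamma|$. So $M$ evolves under a polynomial vector field of norm at most $5|M|+2|\mu||\Gamma||M|^3$, starting from $|M|=1$.

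In case (GD), it follows that $M$ moves by $O(|\tau|)$ and that $|M|\le2$, for all complex parameters with $|\Gamma|\le3$, $|\mu|\le3$ and $|\tau|\le1/200$.

Define the ideal data $\Gamma(S,D)$ by $\Gamma_{j0}=m_j(I+S)$ and $\Gamma_{j1}=m_jD$. At $\Gamma(0,0)$ the solution is the scalar model. In case (GF), this solution at time $s$ is $e^{sx}$ times a factor in $(0,1]$, so its norm is at most $e^{5\bar\tau}$. By Grönwall's inequality, $M$ stays bounded on a complex ball of radius $c(\bar\tau)$ around $\Gamma(0,0)$.

In both cases, the final coefficients and Gram matrices are bounded holomorphic functions of $\Gamma$ on a ball of constant radius. Cauchy's estimates bound their first two derivatives on a smaller ball. This proves (1). It also lets us replace $\Gamma$ by $\Gamma(S,D)$ at cost $O(\rho)$, and then linearize in $(S,D)$ at cost $O(\beta^2)$.

**The derivatives.** At $\Gamma(S,0)$, the $J$-Gram matrix stays zero. Diagonalizing $S$ reduces the evolution to the scalar model, so the final Gram matrix is $\Phi(\mu(I+S))/\mu$. Its linear term is $\Phi'(\mu)S$.

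At $\Gamma(0,D)$, all coefficients are functions of $D$. By the symmetry $J\to-J$, the Gram matrix is even in $D$ and the $J$-Gram matrix is odd. This proves (2), and proves (3) for some scalar $\chi$.

To find $\chi$, take $r=1$. The ideal data are realized on $L^2(\text{semicircle};\mathbb R^2)$ by the operator $H=\operatorname{dil}(x)$ and a constant unit vector $V$, so (4) applies. Thus $\chi=1$ in case (GF).

In case (GD), the first step has $F=HV-\mu V+\mu DJV$, and therefore
$$F^\top JF=-(1+\mu^2)D+O(D^3).$$
At later steps, $F^\top JF$ differs from this by a holomorphic function of size $O(\tau)$ on $|D|\le1$. Summing (4) gives $\chi=1-Eh^2(1+\mu^2+O(\tau))\in[0,1]$. ∎

Define deterministic scales by $\mu_0=\mathcal C/r$ and $\mu_{t+1}=\mu_tR(\mu_t,\tau_t)$.

**Lemma A.3.** *For $\mu\in(0,2]$, we have $1/C\le R\le C$ and $0\le\Phi'\le R$. Moreover, $\mu_t\le2$ for all $t$, and*
$$\prod_{t<T}\max(1,\mu_t/\mu_{t+1})\le CT.$$

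*Proof.* We check the first claims together with three further properties:

- (a) $R(2,\tau)\le1$.
- (b) $R(\mu,\tau)\ge1/(1+4\mu\tau)$.
- (c) If $R(\mu,\tau)\le1$, then $R(\mu,\tau')\le1$ for all $\tau'\le\tau$.

In case (GD), expanding the product that defines $p$ gives
$$R=1-2\mu\tau+\Big[(2-\tfrac1E)(1+\mu^2)+2(1-\tfrac1E)\mu^2\Big]\tau^2+O(\tau^3).$$
By the holomorphic bound above, this expansion may be differentiated, uniformly in $E$. For $\tau\le c$ we get $\partial_\mu R\le0$ and $\Phi'=1+O(\tau)$. Also $R$ is convex in $\tau$, with $R(\mu,0)=1$. The first claims and (a)–(c) follow.

In case (GF), put $Q(s)=\langle e^{2sx}\rangle$. Then
$$R=\frac{Q(\tau)}{1+2\mu\int_0^\tau Q}.$$
The function $Q$ is increasing and log-convex, with $Q'\le4Q$. This gives the first claims, (a) and (b). Further, $R\le1$ exactly when $2\mu\ge\int_0^\tau Q'/\int_0^\tau Q$. The right side increases with $\tau$ by log-convexity, which gives (c).

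Monotonicity of $\Phi$ and (a) give $\mu_t\le2$. If $\mu_{t+1}\le\mu_t$, monotonicity gives $R(\mu_{t+1},\tau_t)\le1$, and (c) then gives $\mu_{t+2}\le\mu_{t+1}$. So the scales first rise and then fall, and the product equals $\max_{t\le T}\mu_t/\mu_T$. By (b), $1/\mu_{t+1}\le1/\mu_t+4\tau_t$. The product is therefore at most $1+8\tau_0T$. ∎

### A.4 Persistent Orthogonality Lemma

In round $t$, put $q_k=(b_k,a_k)/\sqrt{2r\mu_t}$, and define
$$\beta_t=\max_{k,l}\max\big(|q_k^\top q_l-\mathbf 1_{k=l}|,\ |q_k^\top Jq_l|\big),\qquad \kappa_t=\delta+\max_{k,\pm}|w_\pm^\top q_k| .$$

**Lemma A.4 (Persistent Orthogonality).** *There is a small constant $c_1$ such that, under the hypotheses of Theorem 5.1, with probability at least $1-1/d$ and for all $t\le T$,*
$$\beta_t\le\frac{c_1}{r^2T^2},\qquad \kappa_t\le CT\delta\gamma^t\le\frac{c_1^2}{r^3T^4}.$$

*Proof.* **The good event.** In each round, apply Lemma A.1 to each participant's $X$ and to all couples of the following vectors:

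- $w_\pm$ and $J^\sigma q_k$;
- $X'^iq_l$ for $i<2\log d$, where $l$ is held by another participant with noise $X'$.

These vectors are independent of $X$. There are at most $CTL^3\log^2d$ applications. Gaussian concentration also gives $\beta_0,\kappa_0\le C\delta$. All of this holds with probability at least $1-1/d$, and the rest of the proof is deterministic.

Fix a round in which $r(\beta_t+\kappa_t)\le c$. We have $\|H\|\le4$ and $\|PX^iq_k\|\le C4^i\kappa_t$. The identity $H^j-X^j=\sum_{i<j}H^{j-1-i}PX^i$ then gives $\|(H^j-X^j)q_k\|\le C5^j\kappa_t$, and likewise for $Jq_k$. Hence
$$q_k^\top J^\sigma H^jH'^iq_l=m_jm_i\,q_k^\top J^\sigma q_l+O(5^{i+j}\kappa_t). \tag{5}$$
Here $H$ and $H'$ belong to distinct participants holding $k$ and $l$. With $i=0$, (5) also holds within one checkout.

**Pairs in the same checkout.** By (5), Lemma A.2 applies with $\beta=r\beta_t$ and $\rho=Cr\kappa_t$. The new vectors $q_k$ are the columns of $V_*/\sqrt R$. Up to errors $O(r^2\beta_t^2+r\kappa_t)$, the entries of $S$ are multiplied by $\Phi'/R\in[0,1]$. Those of $D$ are multiplied by $\chi/R\in[0,\mu_t/\mu_{t+1}]$.

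**Pairs in different checkouts.** Expand $V_*^\top J^\sigma V'_*$ using Lemma A.2(1). By (5), each matrix $V^\top J^\sigma H^jH'^iV'$ has norm at most $Cr5^{i+j}(\beta_t+\kappa_t)$. So the terms containing some $\widetilde M$ total $O(r^2(\beta_t+\kappa_t)^2)$.

By (5) and the symmetry of the semicircle law, the remaining term has entries $\langle p\rangle^2q_k^\top J^\sigma q_l+O(\kappa_t)$. Since $\langle p\rangle^2\le R$, the two cases give
$$\beta_{t+1}\le\max(1,\mu_t/\mu_{t+1})\,\beta_t+C(r^2\beta_t^2+r\kappa_t). \tag{6}$$

**Overlap with the feature.** Put $o_j=w_+^\top H^jq_k$. The identity $H^j=X^j+\sum_{i<j}X^iPH^{j-1-i}$ and Lemma A.1 give
$$o_j=m_jo_0+\theta\sum_{i<j}m_i\,o_{j-1-i}+O(5^j\delta).$$
Define $\tilde m_j=m_j+\theta\sum_{i<j}m_i\tilde m_{j-1-i}$. Since $\sum_i2^i5^{-i-1}=\frac13$, induction gives $o_j=\tilde m_jo_0+O(5^j\delta)$.

We now identify $\tilde m_j$. Let $U_j$ be the Chebyshev polynomials orthonormal for the semicircle law, and set
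$$\omega(x)=\sum_j\theta^jU_j(x)=\frac1{1-\theta x+\theta^2}.$$
For small $g$ and $\zeta=g+1/g$, we have $(\zeta-x)^{-1}=\sum_j g^{j+1}U_j(x)$. Therefore
$$\langle(\zeta-x)^{-1}\rangle=g,\qquad \langle\omega\,(\zeta-x)^{-1}\rangle=\frac{g}{1-\theta g}.$$
Comparing powers of $1/\zeta$ shows that $\tilde m_j=\langle x^j\omega\rangle$. Consequently
$$w_+^\top p(H)q_k=\langle p\,\omega\rangle\,w_+^\top q_k+O(\delta).$$
By Cauchy–Schwarz,
$$\langle p\,\omega\rangle^2\le\langle p^2\rangle\sum_j\theta^{2j}=R\gamma^2 .$$
The same holds for $w_-$, with $-\theta$ in place of $\theta$.

The row vectors $w_\pm^\top H^jJ^\sigma V$ have norm at most $C5^j\sqrt r\,\kappa_t$. So the $\widetilde M$ terms add $O(r^2(\beta_t+\kappa_t)\kappa_t)$ to the overlap. After dividing by $\sqrt R$,
$$\kappa_{t+1}\le\big(\gamma+Cr^2(\beta_t+\kappa_t)\big)\kappa_t+C\delta. \tag{7}$$

**Induction.** Suppose the lemma's bounds hold before round $t$. For small $c_1$, the factor in (7) is at most $\gamma(1+1/T)$. So $\kappa_t\le CT\delta\gamma^t$, and this is at most $c_1^2/(r^3T^4)$ by (2). Iterating (6) and using Lemma A.3 gives
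$$\beta_t\le CT\Big(\beta_0+T\cdot\frac{2c_1^2}{r^2T^4}\Big)\le\frac{Cc_1^2}{r^2T^2}\le\frac{c_1}{r^2T^2}.$$
Here we choose $c_1$ first and the constant in (2) afterwards. ∎

### A.5 Proof of Theorem 5.1 and Corollary 5.2

For $z=(b,a)$,
$$(u^\top b)^2+(v^\top a)^2=(w_+^\top z)^2+(w_-^\top z)^2,\qquad 2(u^\top b)(v^\top a)=(w_+^\top z)^2-(w_-^\top z)^2. \tag{8}$$
Lemma A.4 gives $\|b_k\|^2,\|a_k\|^2\ge r\mu_t/2$. So the two squared cosines sum to at most $8\kappa_t^2$, and $|u^\top\Delta_tv|\le r\mu_t\kappa_t^2\le T^{-8}$. This proves the theorem.

For $T=\lfloor(1-\varepsilon)\theta^{-2}\log d\rfloor$, the left side of (2) is $d^{1-\varepsilon+o(1)}$, and $T^{-8}=o(\theta)$. This proves the first claim of the corollary.

If $N\le d^{o(1)}$, then (2), (6) and (7) also hold with $L$ in place of $r$. The same induction gives $\beta_t\le c_1L^{-2}T^{-2}$ and $\kappa_t\le L^{-3}T^{-4}$. The Gram matrix of the vectors $b_k/\sqrt{r\mu_t}$ has entries $q_k^\top(I+J)q_l$, so it is within $\frac12$ of the identity. Each of these vectors has inner product at most $2\kappa_t$ with $u$ in absolute value. The squared projection of $u$ is thus at most $8L\kappa_t^2=o(1)$. ∎

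## B Proof of the Asynchronous Lower Bound

Put $\Lambda=\theta+\mathcal C\le2$. We may assume $\delta\le\theta$, since Theorem 5.3 is otherwise vacuous. With probability at least $1-1/d$, two things hold:

- every initial pair satisfies $|w_\pm^\top z|\le\delta\|z\|$;
- Lemma A.1 holds at each checkout for $w_\pm$ and the checked-out pairs.

We show that pairs of depth at most $t$ satisfy
$$|w_\pm^\top z|\le\phi_t\|z\|,\qquad \phi_t=\frac{2\delta}{\Lambda}e^{C\Lambda^2t}.$$
Rescaling and duplication preserve this property. Consider a checkout whose pairs satisfy it with some $\phi\ge2\delta/\Lambda$.

**The interaction.** Write $g_k^{(i)}=(X+\Theta_i)z_k^{(i)}$, where $\Theta_i=P-\operatorname{dil}(\Delta_{\mathcal B}^{(i)})$. Induction in (3) gives $\|z_k^{(i)}\|\le2\|z_k^{(0)}\|$ and $\|\Theta_i\|\le4\Lambda$.

Define the seminorm $[z]=\sup_{j,\pm}4^{-j}|w_\pm^\top X^jz|$. It satisfies
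$$[Xz]\le4[z],\qquad [Jz]=[z],\qquad [Pz]\le2\theta[z].$$
Let $\psi_i=\max_{k\in\mathcal B}[z_k^{(i)}]/\|z_k^{(0)}\|$. The identity $\operatorname{dil}(ba^\top)=\frac12(zz^\top-Jzz^\top J)$ gives
$$[\Theta_iz_k^{(i)}]\le8\Lambda\psi_i\|z_k^{(0)}\|.$$
Lemma A.1 gives $\psi_0\le C\phi$, and (3) then gives $\psi_i\le2\psi_0$.

**One pair.** Fix $k$, and measure its iterates $z^{(e)}$ in units of $\|z_k^{(0)}\|$. Define polynomials $p^{(e)}=1+x\sum_{i<e}c_{ei}p^{(i)}$. The remainder $\xi^{(e)}=z^{(e)}-p^{(e)}(X)z^{(0)}$ obeys
$$\xi^{(e)}=\sum_{i<e}c_{ei}\big(X\xi^{(i)}+\Theta_iz^{(i)}\big).$$
Hence $\|\xi^{(E)}\|\le C\tau\Lambda$ and $[\xi^{(E)}]\le C\tau\Lambda\phi$.

The polynomial $p=p^{(E)}$ equals $1+\tau x+O(\tau^2)$ in the coefficient norm $\sum4^j|p_j|$. Its coefficients are nonnegative. Thus $1\le\langle p\rangle\le2$ and $\langle p^2\rangle^{1/2}\ge\langle p\rangle+c\tau^2$.

Apply Lemma A.1 to $p$ and $p^2$. The constant terms contribute no error, and $\delta\le\min(\Lambda,\Lambda\phi)$. We obtain
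$$|w_\pm^\top z^{(E)}|\le(\langle p\rangle+C\tau\Lambda)\,\phi,\qquad \|z^{(E)}\|\ge\langle p\rangle+c\tau^2-C\tau\Lambda\ge\tfrac12 .$$
Since $2C\tau\Lambda-c\tau^2\le C^2\Lambda^2/c$, the ratio is at most $(1+C'\Lambda^2)\phi$. This completes the induction on depth.

By (8), a published adapter has $u^\top\Delta v\le\mathcal C\phi_t^2$. Since $\Lambda^2\ge4\theta\mathcal C$, its error is at least $1-2\delta^2\theta^{-2}e^{2C\Lambda^2t}$. ∎

## C Proof of the Upper Bound

**Reduction to one participant.** An averaged step is step (1) with the matrix $\theta uv^\top+\Xi/\sqrt N$. Multiply $b$ and $a$ by $N^{1/4}$ and divide $h$ by $\sqrt N$. This gives the one-participant process with signal $\theta\sqrt N$ and the same relative error. So assume $N=1$ and $d^{-1/30}\le\theta\to0$.

**Setup.** Put $z=(b,a)/\sqrt2$, and define
$$\mu=\|z\|^2,\qquad \iota=z^\top Jz,\qquad s=\frac{w_+^\top z}{\sqrt\mu},\qquad \bar s=\frac{w_-^\top z}{\sqrt\mu}.$$
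A step is $z^+=(1-h\mu)z+hPz+h\iota Jz+hXz$. We use $h\in\{\theta,\varepsilon\theta\}$. We initialize at the scale $\mu_*\sim\theta/2$ that solves $(1-\theta\mu_*)^2+\theta^2=1$.

Take $\ell=\log d$. With probability $1-o(1)$, Lemma A.1 holds for $z$, $Jz$ and $w_\pm$ in each of the first $d$ rounds. With the same probability, initially $\mu=\mu_*(1+O(\delta))$, $|\iota|=O(\theta\delta)$ and $|s|,|\bar s|=O(\delta)$.

We claim that throughout,
$$\mu\le2\theta,\qquad|\iota|\le\delta,\qquad|\bar s|\le C\delta/\theta .$$
While these bounds hold,
$$\mu^+/\mu=(1-h\mu)^2+h^2+\big(2h\theta+O(\theta^4)\big)s^2+O(\delta), \tag{9}$$
$$s^+\sqrt{\mu^+/\mu}=(1-h\mu+h\theta)s+h\,\frac{w_+^\top Xz}{\sqrt\mu}+O(\delta^2). \tag{10}$$
By (9), $\sqrt{\mu^+/\mu}\ge1-h\mu$. Projecting the step on $w_-$ then gives $|\bar s^+|\le(1-h\theta)|\bar s|+O(h\delta)$. Identity (4) gives $\iota^+=(1-h^2)\iota+O(h^2\theta\delta)$. Finally, (9) implies
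$$\log\frac{\mu^+}{\mu}=2h\theta\Big(s^2+\frac h{2\theta}-\frac\mu\theta\Big)+O(\theta^4). \tag{11}$$
These three recursions preserve the claimed bounds.

**Leaving the noise.** Start with $h=\theta$. While $|s|\le d^{-1/3}$, equation (9) reads
$$\mu^+/\mu=1-\big(2\theta+O(\theta^3)\big)(\mu-\mu_*)+O(\delta).$$
By induction, $|\mu-\mu_*|=O(\delta/\theta)$.

Given the past, $w_+^\top Xz/\sqrt\mu$ is a centered Gaussian with variance $(1+s^2-\bar s^2)/(2d)$. So (10) becomes
$$s_{t+1}=\gamma_1s_t+\frac{\theta g_t}{\sqrt{2d}}+O(\delta d^{-1/3}),\qquad \gamma_1=\sqrt{1-\theta^2}+\theta^2=1+\frac{\theta^2}2+O(\theta^4),$$
where the $g_t$ are independent standard Gaussians.

Let $t_1$ be the least integer with $\gamma_1^{t_1}\ge d^{1/6}\log d$, so that $t_1=(\frac13+o(1))\theta^{-2}\log d$. If $|s_t|\le d^{-1/3}$ for all $t\le t_1$, then
$$\Big|s_0+\frac\theta{\sqrt{2d}}\sum_{t<t_1}\gamma_1^{-t-1}g_t\Big|\le\frac{d^{-1/2}}{\log d}+O(\theta^{-2}\delta d^{-1/3})=o(d^{-1/2}).$$
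The second term inside the absolute value is Gaussian, independent of $s_0$, with variance of order $1/d$. So this event has probability $o(1)$.

**Growth and refinement.** Once $|s|\ge d^{-1/3}$, the noise in (10) is $O(\theta^4|s|)$. Therefore
$$\log\frac{(s^+)^2}{s^2}=2h\theta\Big(1-s^2-\frac h{2\theta}\Big)+O(\theta^4). \tag{12}$$
With $h=\theta$, the value $s^2$ reaches $1/\log d$ in $(\frac23+o(1))\theta^{-2}\log d$ further rounds. It reaches $\frac14$ after $O(\theta^{-2}\log\log d)$ more, and it stays above $\frac14$. Thus $s^2\ge\frac14$ at a deterministic time $(1+o(1))\theta^{-2}\log d$.

At that time, switch to $h=\varepsilon\theta$. By (11), $\mu\ge\theta/5$ in both stages. By (12), after $O_\varepsilon(\theta^{-2})$ rounds we have $s^2\ge1-\varepsilon$ from then on. By (11), after another $O_\varepsilon(\theta^{-2})$ rounds we have $|\mu/\theta-1|\le\varepsilon$. At this point
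$$\operatorname{err}(ba^\top)=\Big(\frac\mu\theta-1\Big)^2+\frac{2\mu}\theta(1-s^2)+o(1)\le4\varepsilon .\qquad∎$$
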